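# Packet-Level Proportional Load Balancing in Networks of Exponential FIFO Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anselmi and Walton proposed a load balancer that shifts congestion windows among routes by counting acknowledgments. They proved it optimal in a differential equation model where the network reaches equilibrium between any two updates. We analyze the packet system itself: an arbitrary network of FIFO queues with exponential services, no losses and no propagation delays. Each acknowledgment triggers an update with probability $\kappa$, and no window falls below one. Suppose that routes have at most $K$ hops, that $\kappa\le 1/(10K)$, and that each host's total window is at least twice its number of routes. We prove that the long-run loss of proportionally fair utility per packet is at most $(J+R)/W+\sqrt{K\chi\kappa}$, up to logarithmic factors. Here $J$ and $R$ count links and routes, $W$ is the sum of the windows, and $\chi$ is the ratio of the mean to the smallest optimal round-trip time. We also give finite-time bounds on expected throughputs, in which no mixing time appears. A variant of the rule treats $\alpha$-fair utilities with $0\le\alpha<1$. Suitably tuned, it attains a fraction $1-\epsilon$ of the maximum multicommodity flow within $\tilde O(K/\epsilon^3)$ target round-trip times. A two-link example shows that no fixed $\kappa$ makes the load balancer asymptotically optimal. The main tool is a mean value inequality for networks with adaptive windows, derived from entropy production.

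**Key words.** Multipath routing, window flow control, Kelly networks, proportional fairness, mean value analysis, relative entropy.

**AMS subject classifications.** 60K25, 68M20, 68W15, 90B18

## 1. Introduction

Consider a network in which each host spreads its packets over several routes. The usual design goal is that the throughputs should solve the *multipath utility optimization*

$$
\max\ \sum_{s\in\mathcal S}U_s(\Gamma_s)\quad\text{subject to}\quad \Gamma_s=\sum_{r\in s}\Lambda_r,\qquad \sum_{r:j\in r}\Lambda_r\le C_j,\qquad \Lambda_r\ge0. \tag{1.1}
$$

Here $\Lambda_r$ is the throughput of route $r$, $\Gamma_s$ is that of host $s$, and $C_j$ is the capacity of link $j$. Suppose that hosts see only the acknowledgments of their own packets, and that links only serve packets in order of arrival. Is this enough to solve (1.1)?

Anselmi and Walton [3] gave a simple candidate, the Processor Sharing Load Balancer (PSLB). An acknowledgment enlarges the window of its route, and the host pays for this by shrinking a window drawn in proportion to its size. They assume that between consecutive updates the network settles at the single-path proportionally fair rates. They then show that the resulting differential equation solves (1.1) for logarithmic utilities, and suggest that the conclusion survives without this separation of time scales.

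The assumption is far from what the packets do. A cycle of two equal queues holding $W$ packets needs of order $W$ round trips to reach equilibrium, whereas PSLB makes $W$ updates in every round trip. Meanwhile each queue reshapes the traffic offered to the next one. This paper studies the Markov chain of packets and windows directly.

### 1.1. Related work

Multipath congestion control is mostly analyzed through fluid models in which a link responds to the rates injected by the hosts [9, 11, 13]. Distributed multicommodity flow algorithms with polynomial convergence bounds make a similar abstraction [4]. When queues are modelled, their interaction can cause oscillations [1, 17]. Balseiro et al. [5] recently proved a global time-average guarantee for load balancing with delayed feedback, in a fluid model where each request visits one server pool.

For stochastic multihop networks, (1.1) can be solved if the routers cooperate by running backpressure-type scheduling [12, 16]. For plain queues, the closest results rest on product forms. Closed networks with fixed windows become proportionally fair as the windows grow [2]. Walton [18] constructs single-path window controllers that preserve a product form and maximize utility in a stationary, large-window limit. Sanders et al. [15] tune product-form networks by stochastic approximation.

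The closest finite-time result is by Garg and Young [7]. Their end-to-end protocol attains a fraction $1-\epsilon$ of the maximum throughput in $\tilde O(\epsilon^{-3})$ round trips. Their model has fluid traffic, fixed latencies and loss feedback, and they assume that losses fall fairly on the routes. They list queueing delays, discrete packets and proportional fairness as open directions. We treat all three, for a different, lossless protocol. Unlike them, we do not allow propagation delays or changing capacities.

We borrow from [7] the plan of tracking the logarithm of a route's load and comparing it with a dual solution. Theorem 4.1 supplies, as a theorem, the counterpart of their fair-loss assumption. It extends one side of mean value analysis [14] beyond product form. Its proof uses the time reversal of Kelly networks [10], and bounds entropy production in the manner of Guo, Papanicolaou and Varadhan [8]. Entropy functions for fluid models appear in [2, 3, 6]; ours is the entropy of the law of the chain.

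### 1.2. Our contribution

We make two changes to PSLB. An acknowledgment triggers an update only with probability $\kappa$, called the *gain*, and no window falls below one. For networks of exponential FIFO queues we prove the following.

1. An approximate mean value inequality holds, on average over routes, for every Markovian window rule that raises windows only at a small random fraction of acknowledgments (Theorem 4.1).
2. With a small gain and enough packets, PSLB nearly solves the proportionally fair case of (1.1) on every topology (Theorem 4.2). The gain needed depends on the hop count and the spread of round-trip times. It depends only logarithmically on the number of routes and the ratio of capacities, and not on the number of packets.
3. No fixed gain, including the gain $\kappa=1$ of [3], is optimal in the limit of large windows (Proposition 4.3).
4. A variant of the rule nearly solves (1.1) for $\alpha$-fair utilities with $0\le\alpha<1$, which include maximum multicommodity flow (Theorem 4.4).

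Thus windows need only move slowly compared with one round trip, and the network never has to reach equilibrium. To our knowledge, these are the first finite-time guarantees of this kind for acknowledgment-driven multipath control of a stochastic multihop FIFO network. They concern expected time-average throughputs, aggregated over hosts. We do not claim that windows or queues converge.

Section 2 describes the network and Section 3 the algorithm. Section 4 states the results and Section 5 proves them. Two further proofs follow the references.

## 2. Multipath Utility Optimization

Each link $j\in\mathcal J$ is a single-server FIFO queue with unlimited buffer. Service times are independent, and exponential with rate $C_j$ at link $j$. We write $C_{\min}$ and $C_{\max}$ for the extreme rates. A route $r\in\mathcal R$ is a nonempty sequence of at most $K$ distinct links. Different routes may use the same sequence. The hosts $s\in\mathcal S$ partition $\mathcal R$, and $s(r)$ is the host of route $r$. Hosts always have data to send.

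A served packet moves at once to the next link of its route. After the last link it *completes*, and its host learns this at once. Let $m_j$ be the number of packets at link $j$, let $N_r$ be the number on route $r$, and let $N=\sum_rN_r$.

Route $r$ has a *window* $n_r\ge1$. Whenever $N_r<n_r$, the host sends packets to the first link of $r$ until $N_r=n_r$. Packets are never withdrawn, so $N_r$ can exceed $n_r$ after a window shrinks. At time zero, each route has $n_r(0)$ packets at its first link, in a fixed order.

The *throughput* $\Lambda_r(t)$ is the expected number of completions on $r$ during $[0,t]$, divided by $t$. We put $\Gamma_s(t)=\sum_{r\in s}\Lambda_r(t)$. A vector is *feasible* if it satisfies the constraints of (1.1). The vector $\Lambda(t)$ is feasible, since a completed packet has been served at every link of its route.

### 2.1. Proportional fairness

Fix an optimizer $(\Lambda^*,\Gamma^*)$ of (1.1), and define

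$$
T_s=U_s'(\Gamma_s^*),\qquad w_s=T_s\Gamma_s^*,\qquad W=\sum_sw_s,\qquad T=\frac1W\sum_sw_sT_s. \tag{2.1}
$$

For the utilities used below, the first-order condition for optimality reads

$$
\sum_sT_s\Gamma'_s\le W\qquad\text{for every feasible }\Gamma'. \tag{2.2}
$$

Proportional fairness is the case $U_s(\Gamma)=w_s\log\Gamma$, which is consistent with (2.1). We then take $w_s$ to be the total window of host $s$. By Little's law, $T_s$ is its round-trip time at the optimum, and $T$ is the window-weighted mean of these times.

## 3. Processor Sharing Load Balancing

Host $s$ has a gain $\kappa_s\in(0,1]$, and $\kappa=\max_s\kappa_s$. Each completion on a route of $s$ is an *update* with probability $\kappa_s$, independently of the past. PSLB starts from any windows with $\sum_{r\in s}n_r=w_s$, and acts as follows.

*At an update on route $r\in s$:*

- *i) add one to $n_r$;*
- *ii) using the new values, draw $r'\in s$ with probability $(n_{r'}-1)/(w_s-|s|+1)$, and subtract one from $n_{r'}$.*

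Packets are sent after both steps. The rule of [3] has $\kappa_s=1$ and draws $r'$ in proportion to $n_{r'}$. With discrete packets a floor is needed, because an empty route would never see another completion.

### 3.1. Window rules

Our first theorem covers a larger class. A *window rule* is any way of changing the windows such that:

- queues and windows together form a nonexplosive continuous-time Markov chain;
- $n_r\ge1$ at all times;
- $n_r$ increases only at an update on $r$, and then by at most one.

Decreases are otherwise arbitrary, and may depend on the whole state.

### 3.2. Averages and error terms

Fix a horizon $t>0$, which we often omit from the notation. For a function $f$ of the state, let $\bar f=t^{-1}\int_0^t\mathbb Ef\,du$. Define

$$
d_r=\sum_{j\in r}\frac{\bar m_j+1}{C_j},\qquad
\rho_r=\frac1t\,\mathbb E\sum_{\substack{\text{completions on }r\\ \text{in }[0,t]}}\frac1{N_r},\qquad
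b_r=d_r\Big((1+\kappa)\rho_r+\frac1t\Big).
$$

In sums over events, the state is taken just before the event. Thus $d_r$ is the delay predicted by the average queue lengths, and $\rho_r$ is the completion rate per packet. The inequality $b_r\ge1$ says, roughly, that route $r$ is as fast as predicted.

We use the logarithmic factors

$$
\ell=\log\frac{2K|\mathcal R|C_{\max}}{\kappa\,C_{\min}},\qquad \ell_t=\ell+\log(1+C_{\max}t).
$$

The speed of adaptation is measured by

$$
\theta=\max_s\kappa_s\max\Big\{1,\frac T{T_s}\Big\},\qquad \tau=\frac1W\sum_s\frac{w_sT_s}{\kappa_s}.
$$

For a common gain, $\theta=\chi\kappa$ with $\chi=T/\min_sT_s$, and $\tau=T/\kappa$. Our error term is

$$
\varepsilon(t)=\frac{|\mathcal J|+|\mathcal R|}{W}+\sqrt{K\ell\theta}+\frac{\ell_t\,\tau}{t}, \tag{3.1}
$$

and $\varepsilon(\infty)$ is the sum of its first two terms. Finally, $t_0=\max_jC_j^{-1}\sum_{r:j\in r}n_r(0)$ is the largest mean work that the initial packets bring to a link.

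## 4. Main Results

Throughout, $c$ and the constants in $O(\cdot)$ are absolute.

### 4.1. Multipath proportional fair optimization

With fixed windows, the arrival theorem relates the delay of a route to mean queue lengths. With adaptive windows, packets could tend to reach each queue just when it is long. The first theorem limits this effect by the rate of updates.

**Theorem 4.1.** *Consider any window rule with $\kappa\le1/2$. Let $\beta$ be the maximum of $\sum_s\kappa_s\Gamma'_s$ over feasible $\Gamma'$. Then $b_r\ge1/(4K)$ for every route, and every feasible $\Lambda'$ satisfies*

$$
\sum_r\Lambda'_r\big((1-6K\kappa-b_r)^+\big)^2\le335\,K\ell\Big(\beta+\frac{N(0)}t\Big). \tag{4.1}
$$

The weights $\Lambda'$ need not be the actual throughputs. So (4.1) also controls routes that the optimum uses heavily and the algorithm has so far neglected. This leads to our main result.

**Theorem 4.2.** *Let $U_s(\Gamma)=w_s\log\Gamma$. Run PSLB with $w_s\ge2|s|$ for all $s$ and $K\kappa\le1/10$. For all initial windows and all $t>0$,*

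$$
\frac1W\sum_sw_s\Big(\sqrt{\Gamma_s(t)/\Gamma_s^*}-1\Big)^2\le c\Big(\varepsilon(t)+\frac{Kt_0}t\Big). \tag{4.2}
$$

*The limit $\Gamma(\infty)=\lim_{t\to\infty}\Gamma(t)$ exists, and*

$$
0\le\frac1W\sum_sw_s\log\frac{\Gamma_s^*}{\Gamma_s(\infty)}\le c\log(2K)\,\varepsilon(\infty). \tag{4.3}
$$

**Remark 1.** For small $\epsilon$, take $W\ge(|\mathcal J|+|\mathcal R|)/\epsilon$ and a common gain with $K\chi\kappa\ell=\epsilon^2$. Then (4.2) is $O(\epsilon)$ after time $\tilde O(K\chi T/\epsilon^3)+Kt_0/\epsilon$, where $\tilde O$ hides $\ell\ell_t$. If instead $\kappa_s=\kappa T_s/\max_{s'}T_{s'}$, then $\theta=\kappa$ and $\chi$ disappears from (4.3).

A term of order $|\mathcal J|/W$ is needed in (4.3), since one route through $|\mathcal J|$ unit-rate links has throughput $W/(W+|\mathcal J|-1)$. We do not know whether the square root in (3.1) is sharp. Some dependence on the gain is necessary, as the next result shows.

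**Proposition 4.3.** *Take two unit-rate links and two hosts, each with total window $w\ge4$ and gain $\kappa\in(0,1]$. Host 1 has a one-hop route through each link, and starts with window one on link 2. Host 2 has a single one-hop route through link 2. Then $\Gamma^*=(1,1)$, while under PSLB*

$$
\Gamma_2(\infty)\le1-\frac\gamma4+\frac1w,\qquad\text{where }\ \gamma=\kappa\,\frac{1-p}{1+p}>0,\quad p=e^{-\kappa}+\frac\kappa2 .
$$

Let the total windows tend to infinity in fixed proportions, with a common gain that may vary along the sequence. By (4.2) and Proposition 4.3, $\Gamma(\infty)\to\Gamma^*$ on every network and from all initial windows *if and only if* $\kappa\to0$. The gain may vanish arbitrarily slowly.

### 4.2. Multipath utility optimization

Now let $U_s(\Gamma)=\omega_s\Gamma^{1-\alpha}/(1-\alpha)$, with $0\le\alpha<1$ and $\omega_s>0$. The quantities in (2.1) and (3.1) refer to these utilities, and the hosts need not know them. Following [3], let $g_s(v)=(v/\omega_s)^{1/(1-\alpha)}$ be the inverse of $\Gamma\mapsto\Gamma U_s'(\Gamma)$. Put $v_s=\sum_{r\in s}(n_r-1)$. The following window rule is a packet version of equation (4.5) of [3].

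*Start with all windows equal to one. Then:*

- *i) at each update on $r$, add one to $n_r$;*
- *ii) while $n_r>1$, subtract one from $n_r$ at rate $\kappa_sg_s(v_s)(n_r-1)/v_s$, where $s=s(r)$.*

**Theorem 4.4.** *Under this rule, if $K\kappa\le1/10$, then for all $t>0$*

$$
\sum_sU_s(\Gamma_s(t))\ge\big(1-c\,\varepsilon(t)\big)\sum_sU_s(\Gamma_s^*).
$$

**Remark 2.** Take $\alpha=0$, a common gain, and $\omega_s=T$ for all $s$, so that $T$ is a target round-trip time. The routes then act independently, and each window unit beyond the first expires at rate $\kappa/T$. Let $F$ be the maximum multicommodity flow over the given routes. We have $W=TF$, $\theta=\kappa$ and $\tau=T/\kappa$.

Suppose that $\epsilon\le1/4$, $TF\ge(|\mathcal J|+|\mathcal R|)/\epsilon$ and $K\kappa\ell=\epsilon^2$. Then

$$
\sum_s\Gamma_s(t)\ge(1-3c\epsilon)F\qquad\text{whenever}\qquad t\ge\frac{K\ell\,\ell_t}{\epsilon^3}\,T.
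$$

The proof also gives $\bar N=O(TF)$. Hence $O((|\mathcal J|+|\mathcal R|)/\epsilon)$ packets in the network suffice on average.

## 5. Proofs of Main Results

### 5.1. Proof of Theorem 4.1 and Theorem 4.2

For Theorem 4.1 we may assume that the chain has finitely many states. Indeed, freeze all windows as soon as one of them reaches a large level $L$. This gives a finite window rule that agrees with the original until then. The number of services in $[0,t]$ is dominated by a Poisson variable. So $d_r$ and $\rho_r$ converge to their original values as $L\to\infty$.

A *configuration* $x$ lists, for each link, the routes of its packets in order. It changes only at services. At a completion on $r$, the host sends zero, one or two packets on $r$, and none elsewhere. Call the completion a *deletion* if it sends zero and an *insertion* if it sends two. Every insertion is an update. All other services are *ordinary*. An ordinary service moves the head packet of a link $j$ to the tail of the next link $j'$ of its route, read cyclically.

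Let $\nu_u$ be the law of the configuration at time $u$. On pairs $(x,j)$ with $m_j(x)\ge1$, define two probability fluxes:

- $\mu_u(x,j)=C_j\nu_u(x)$ is the flux of services at $j$ *out of* $x$;
- $\lambda_u(x,j)$ is the flux of ordinary services that lead *into* $x$ by an arrival at $j$.

In a stationary network with fixed windows these fluxes are equal. We measure their difference by

$$
\mathcal E_j=\frac1t\int_0^t\sum_x\Big(\sqrt{\lambda_u(x,j)}-\sqrt{\mu_u(x,j)}\Big)^2du,\qquad
\Delta_j=\frac1{C_jt}\int_0^t\sum_x|\lambda_u(x,j)-\mu_u(x,j)|\,du .
$$

**Lemma 5.1.** *For a finite window rule with $\kappa\le1/2$, we have $\sum_j\mathcal E_j\le5\ell\,(\beta+N(0)/t)$.*

*Proof.* Put $\zeta=C_{\min}/(2K|\mathcal R|)$, so that $\ell=\log(C_{\max}/(\zeta\kappa))>1$. Define

$$
\pi(x)=\prod_j(\zeta/C_j)^{m_j(x)},\qquad H(u)=\sum_x\nu_u(x)\log\frac{\nu_u(x)}{\pi(x)} .
$$

If $R_j$ routes use link $j$, then $\sum_j\zeta R_j/C_j\le1/2$. Hence $\sum_x\pi(x)\le\prod_j(1-\zeta R_j/C_j)^{-1}\le2$, and $H(t)\ge-\log2$. Also $H(0)\le N(0)\log(C_{\max}/\zeta)$. Since $\kappa\le1/2$,

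$$
H(0)-H(t)\le N(0)\,\ell. \tag{5.1}
$$

Every reachable configuration has positive probability for $u>0$. So $H$ is continuous on $[0,t]$ and smooth on $(0,t]$. By the forward equation, $H'(u)$ is the sum over services $x\to y$ of their flux times

$$
\log\frac{\nu_u(y)\,\pi(x)}{\nu_u(x)\,\pi(y)}. \tag{5.2}
$$

We drop the index $u$, and write $\eta=\sum\mu-\sum\lambda$ for the total flux of insertions and deletions.

*Ordinary services.* Suppose that a packet moves from $j$ to $j'$ and turns $x$ into $y$. The pair $(y,j')$ determines $(x,j)$: take the last packet of $j'$ and put it at the head of the cyclically preceding link of its route. So this transition has flux exactly $\lambda(y,j')$, and $\lambda(y,j')\le\mu(x,j)$. Since $\pi(x)/\pi(y)=C_{j'}/C_j$, the term (5.2) equals

$$
\log\frac{\mu(y,j')}{\mu(x,j)}\le\log\frac{\mu(y,j')}{\lambda(y,j')}.
$$

We have $\lambda\log(\mu/\lambda)\le2\sqrt{\lambda\mu}-2\lambda=\mu-\lambda-(\sqrt\lambda-\sqrt\mu)^2$. Ordinary services therefore contribute at most $\eta-\sum(\sqrt\lambda-\sqrt\mu)^2$.

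*Insertions and deletions.* Consider such a service at $j$, from $x$ to $y$, with flux $\phi\le C_j\nu(x)$. The number $C_j\pi(x)/\pi(y)$ is $\zeta$ for a deletion, and $C_{j'}^2/\zeta$ for an insertion into $j'$. Both are at most $C_{\max}^2/\zeta=e^{2\ell}\zeta\kappa^2$. Using $\log z\le z-1$, the contribution is at most

$$
\phi\log\frac{e^{2\ell}\zeta\kappa^2\nu(y)}{\phi}\le2\ell\phi+\zeta\kappa^2\nu(y)-\phi .
$$

The transition is determined by $y$, its route and its type. Each $y$ thus occurs at most $2|\mathcal R|$ times, and these services contribute at most $2\ell\eta+\kappa C_{\min}-\eta$.

Adding the two contributions gives

$$
\sum(\sqrt\lambda-\sqrt\mu)^2\le-H'+2\ell\eta+\kappa C_{\min}. \tag{5.3}
$$

The expected number of insertions in $[0,t]$ is at most $t\sum_s\kappa_s\Gamma_s\le\beta t$. Deletions outnumber insertions by at most $N(0)$. Hence $\int_0^t\eta\,du\le2\beta t+N(0)$. Also $\kappa C_{\min}\le\beta$, because rate $C_{\min}$ on any single route is feasible. Integrating (5.3) and using (5.1) proves the lemma. $\square$

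The next lemma turns the near equality of the two fluxes into a statement about delays.

**Lemma 5.2.** *For a finite window rule and every route $r$:*

*a) $b_r\ge1-6K\kappa-e\sum_{j\in r}\Delta_j$;*

*b) $b_r\ge1/(4K)$.*

*Proof.* a) Let $r=(j_1,\dots,j_k)$. Put $a_j=1/(C_jd_r)$ for $j\in r$, and $a_j=0$ otherwise. Let $D(x)=\sum_ja_j(m_j(x)+1)$, so that $\bar D=1$. Give a packet of route $r$ in position $i$ of link $j_l$, where the head has position 1, the *value*

$$
a_{j_l}\,i+\sum_{l'>l}a_{j_{l'}}(m_{j_{l'}}+1). \tag{5.4}
$$

This estimates its remaining delay in units of $d_r$. Let $V(x)$ be the average value of the $N_r$ packets of route $r$. Then $0\le V\le D$, so our test function

$$
\psi=Ve^{-D}
$$

takes values in $[0,1/e]$.

For $j\in r$, let $p_j(x)$ be the fraction of the packets of $r$ at links before $j$, and $q_j(x)$ the fraction at $j$. Set both to zero for $j\notin r$. Define

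$$
G(x,j)=Ve^{-D}-(V-a_jp_j)\,e^{-(D-a_j)},
$$

with all terms evaluated at $x$. We claim that $|G(x,j)|\le a_j$. This is clear for $j\notin r$. For $j\in r$, a packet before $j$ has value in $[a_j,D]$, and any other packet has value in $[0,D-a_j]$. So $0\le V'\le D'$ along the segment from $(V,D)$ to $(V-a_jp_j,D-a_j)$. Parametrize this segment by $[0,1]$. The derivative of $V'e^{-D'}$ has modulus $a_j|V'-p_j|e^{-D'}\le a_j$, which proves the claim.

We now split a service at $j$, leading from $x$ to $y$, into three steps.

*Step 1: remove the served packet.* If it belongs to $r$, keep it in the average, with the value (5.4) for $i=0$. This lowers $D$ by $a_j$ and $V$ by $a_j(p_j+q_j)$. The change in $\psi$ is at most

$$
-G(x,j)-a_jq_j(x)e^{-D(x)} .
$$

Since $\sum_jC_ja_jq_j=1/d_r$, this step contributes at most $-\sum\mu G-\mathbb Ee^{-D}/d_r$ to the drift of $\mathbb E\psi$.

*Step 2: at a completion on $r$, renew the packets being averaged.* Drop the completed packet, whose value is now zero. Add the packets about to be sent, giving each the current value of $D$. Let $S\le(N_r-1)D$ be the sum of the other values. The average changes from $S/N_r$ to

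$$
\frac S{N_r-1},\qquad\frac{S+D}{N_r}\qquad\text{or}\qquad\frac{S+2D}{N_r+1},
$$

according as zero, one or two packets are sent. The first case requires $N_r\ge2$. Since $De^{-D}\le1/e$, the function $\psi$ rises by at most $1/(eN_r)$, or twice this at an insertion. The expected total over $[0,t]$ is at most $(1+\kappa)\rho_rt/e$.

*Step 3: append the arriving packets to their link $j'$.* In an ordinary service there is one such packet. If it belongs to $r$, its value does not change. The values of the packets of $r$ before $j'$ rise by $a_{j'}$, and so does $D$. The change in $\psi$ is therefore exactly $G(y,j')$, which contributes $\sum\lambda G$ to the drift.

At a deletion nothing happens. At an insertion, on any route, no value rises by more than $2a_{j'}$ and $D$ does not fall. So $\psi$ rises by at most $2a_{j'}$. By feasibility, the expected number of insertions into $j'$ is at most $\kappa C_{j'}t$. Insertions thus contribute at most $2K\kappa t/d_r$ in total.

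The time average of $\sum(\lambda-\mu)G$ is at most $\sum_{j\in r}\Delta_j/d_r$. Jensen's inequality gives $\overline{e^{-D}}\ge1/e$. Adding the three steps,

$$
-\frac1{et}\le\frac{\mathbb E\psi(t)-\psi(0)}t\le\frac1{d_r}\Big(-\frac1e+\sum_{j\in r}\Delta_j+2K\kappa\Big)+\frac{(1+\kappa)\rho_r}e .
$$

Multiplying by $e\,d_r$ proves a), since $2e<6$.

b) Replace the value (5.4) by $k-l+\min\{1,a_{j_l}i/2\}$, with value zero for a completed packet. Let $\varphi\in[0,K]$ be the average over the packets of $r$. No service raises the value of an existing packet. If $D\le2$, a service at $j$ lowers the value of every packet of $r$ at $j$ by at least $a_j/2$. This gives a drift of at most $-1/(2d_r)$.

By Markov's inequality, the time-averaged probability of $D\le2$ is at least $1/2$. As in Step 2, renewing the packets at a completion raises $\varphi$ by at most $K/N_r$, or twice this at an insertion. Hence

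$$
-\frac Kt\le-\frac1{4d_r}+K(1+\kappa)\rho_r,
$$

which is b). $\square$

*Proof of Theorem 4.1.* The first claim is Lemma 5.2b. For the second, use

$$
|\lambda-\mu|\le(\sqrt\lambda-\sqrt\mu)^2+2\sqrt\mu\,|\sqrt\lambda-\sqrt\mu|\qquad\text{and}\qquad\sum_x\mu(x,j)\le C_j .
$$

By Cauchy–Schwarz, $\Delta_j\le\mathcal E_j/C_j+2\sqrt{\mathcal E_j/C_j}$. Therefore $\min\{1,\Delta_j\}\le3\sqrt{\mathcal E_j/C_j}$. Since $(1-6K\kappa-b_r)^+\le1$, Lemma 5.2a gives

$$
\big((1-6K\kappa-b_r)^+\big)^2\le\Big(e\sum_{j\in r}\min\{1,\Delta_j\}\Big)^2\le9e^2K\sum_{j\in r}\frac{\mathcal E_j}{C_j}.
$$

Multiply by $\Lambda'_r$ and sum over $r$. By feasibility the result is at most $9e^2K\sum_j\mathcal E_j$. Lemma 5.1 and $45e^2<335$ give (4.1). $\square$

Theorem 4.2 needs three more lemmas. The first bounds the packets that remain in flight after their window has shrunk. It is proved in Section 6.

**Lemma 5.3.** *For any window rule with $K\kappa\le1/10$,*

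$$
\bar N\le(1+5K\kappa)\sum_r\bar n_r+\tfrac32N(0)\min\{1,Kt_0/t\}.
$$

The second says that under PSLB no route is much faster, per packet, than its host.

**Lemma 5.4.** *Under PSLB with $\kappa\le1/2$, every $r\in s$ satisfies*

$$
\rho_r\le\frac{\Gamma_s}{w_s-|s|+1}+\frac{\ell_t}{\kappa_st}.
$$

*Proof.* Let $h(n)=\sum_{i=1}^{n-1}1/i$. At an update on $r$, step i) raises $h(n_r)$ by $1/n_r\ge1/N_r$. At any update of host $s$, step ii) lowers $h(n_r)$ in expectation by $1/(w_s-|s|+1)$ if $n_r>1$, and by zero otherwise. Hence

$$
\mathbb Eh(n_r(t))-h(n_r(0))\ge\kappa_st\Big(\rho_r-\frac{\Gamma_s}{w_s-|s|+1}\Big).
$$

After $A$ completions on $r$, the window has grown by at most $A$. So $h(n_r)$ has grown by at most $1+\log(1+A)$. By Jensen's inequality,

$$
\mathbb Eh(n_r(t))-h(n_r(0))\le1+\log(1+C_{\max}t)\le\ell_t. \tag{5.5}
$$

The two displays prove the lemma. Note that (5.5) holds for any window rule with $\kappa\le1/2$. $\square$

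The third applies Theorem 4.1 to the optimal flow. For a function $f$ on routes, define the probability average

$$
\langle f\rangle=\frac1W\sum_r\Lambda_r^*\,T_{s(r)}f_r .
$$

For $r\in s$, put $\xi_r=d_r/T_s$ and $\sigma_r=2\ell_tT_s/(\kappa_st)$. We write $\varepsilon$ for $\varepsilon(t)$.

**Lemma 5.5.** *For any window rule with $K\kappa\le1/10$ and $N(0)\le W$,*

$$
K\kappa\le\varepsilon,\qquad\langle\sigma\rangle\le2\varepsilon,\qquad\langle\xi\rangle\le\frac{\bar N+|\mathcal J|}W,\qquad\langle(1-b)^+\rangle=O(\varepsilon).
$$

*Proof.* We have $K\kappa\le\sqrt{K\kappa}\le\sqrt{K\ell\theta}$, and $\langle\sigma\rangle=2\ell_t\tau/t$. Feasibility of $\Lambda^*$ gives $\sum_r\Lambda_r^*d_r\le\sum_j(\bar m_j+1)$, which is the third bound.

By (2.2), $\beta\le W\max_s(\kappa_s/T_s)\le\theta W/T$. Also $\sum_r\Lambda_r^*T_{s(r)}^2=WT$. Cauchy–Schwarz and (4.1), with $\Lambda'=\Lambda^*$, now give

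$$
\langle(1-b)^+\rangle\le6K\kappa+\sqrt{335\,K\ell\,(\theta+T/t)} .
$$

Finally $T\le\kappa\tau$, so $K\ell T/t\le K\kappa\cdot\ell\tau/t\le\varepsilon^2$. $\square$

*Proof of Theorem 4.2.* Here $N(0)=W$, and $\sum_rn_r=W$ at all times. Lemmas 5.3 and 5.5 give

$$
\langle\xi\rangle\le1+O(\varepsilon+Kt_0/t). \tag{5.6}
$$

For $r\in s$, let $y_r=\Gamma_s/\Gamma_s^*$ and $z_r=y_r+\sigma_r$. By (2.2),

$$
\langle y\rangle\le1,\qquad\langle z\rangle\le1+2\varepsilon. \tag{5.7}
$$

Lemma 5.4, together with $1/t\le\ell_t/(\kappa_st)$, yields

$$
\xi_rz_r\ge\frac{1-|s|/w_s}{1+\kappa}\,b_r .
$$

Since $b_r\ge1/(4K)$ and $w_s\ge2|s|$, it follows that $\xi_rz_r\ge1/(10K)$. It also follows that $f_r=(1-\xi_rz_r)^+$ is at most $(1-b_r)^++\kappa+|s|/w_s$. The last term averages to $|\mathcal R|/W$. So Lemma 5.5 gives

$$
\langle f\rangle=O(\varepsilon). \tag{5.8}
$$

By the arithmetic–geometric mean inequality, $2\sqrt z+\xi\ge3(\xi z)^{1/3}\ge3(1-f)$. Hence

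$$
(\sqrt z-1)^2\le(z-1)+(\xi-1)+3f .
$$

Moreover $(\sqrt y-1)^2\le2(\sqrt z-1)^2+2\sigma$. Averaging and using (5.6)–(5.8) proves (4.2).

On $[0,1-1/(10K)]$, convexity gives $-\log(1-f)\le2f\log(10K)$. Therefore

$$
-\log z=\log\xi-\log(\xi z)\le\xi-1+2f\log(10K).
$$

Average this inequality and let $t\to\infty$. The throughputs converge because the chain is finite, and $\sigma\to0$. This gives the upper bound in (4.3). The lower bound holds because $\Gamma(\infty)$ is feasible. $\square$

### 5.2. Proof of Theorem 4.4

The following lemma replaces Lemma 5.4.

**Lemma 5.6.** *Under the rule of Section 4.2 with $\kappa\le1/2$, every $r\in s$ satisfies*

$$
\bar v_s\le\omega_s\Gamma_s^{1-\alpha},\qquad\rho_r\le\frac{\Gamma_s^\alpha}{\omega_s}+\frac{\ell_t}{\kappa_st}.
$$

*Proof.* Write $g=g_s(v_s)$. Since $v_s(0)=0$, we have $0\le\mathbb Ev_s(t)=\kappa_st(\Gamma_s-\bar g)$. Thus $\bar g\le\Gamma_s$. The first bound follows from $v_s=\omega_sg^{1-\alpha}$ and Jensen's inequality.

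Step ii) lowers $h(n_r)$ at mean rate at most $\kappa_sg^\alpha/\omega_s$. By Jensen's inequality, its expected total effect is at most $\kappa_st\,\Gamma_s^\alpha/\omega_s$. Step i) raises $h(n_r)$ by at least $\kappa_st\rho_r$ in expectation. Now apply (5.5). $\square$

*Proof of Theorem 4.4.* We may assume that $N(0)=|\mathcal R|\le W$. Otherwise $\varepsilon>1$, and the claim is trivial for $c\ge1$.

For $r\in s$, put $z_r=T_s\Gamma_s^\alpha/\omega_s+\sigma_r$. The first summand equals $1$ if $\alpha=0$, and $(\Gamma_s/\Gamma_s^*)^\alpha$ if $\alpha>0$. By (2.2) and Jensen's inequality, $\langle z\rangle\le1+2\varepsilon$.

Lemma 5.6 gives $\xi_rz_r\ge b_r/(1+\kappa)$. So $f=(1-\xi z)^+$ satisfies $\langle f\rangle=O(\varepsilon)$, by Lemma 5.5. Since $\xi+z\ge2\sqrt{\xi z}\ge2(1-f)$, we obtain

$$
\langle\xi\rangle\ge1-O(\varepsilon).
$$

On the other hand, $W\langle\xi\rangle\le\bar N+|\mathcal J|$. Lemmas 5.3 and 5.6 give

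$$
\bar N\le(1+5K\kappa)\sum_s\omega_s\Gamma_s^{1-\alpha}+3|\mathcal R| .
$$

Hence $\sum_s\omega_s\Gamma_s^{1-\alpha}\ge(1-O(\varepsilon))W$. Since $W=\sum_s\omega_s(\Gamma_s^*)^{1-\alpha}$, dividing by $1-\alpha$ completes the proof. $\square$

## 6. Proof of Additional Results

*Proof of Lemma 5.3.* Call the $n_r$ youngest packets of route $r$ *regular* and the others *surplus*. Packets of one route do not overtake each other, so the packet that completes is always the oldest.

We attach a *token* to each packet. Initial packets have distinct tokens. When a regular packet completes, the first packet sent at that moment, if any, inherits its token. Any other packet that is sent receives a new token. A surplus packet that becomes regular exchanges its token for a new one. These conventions have two consequences:

- after time zero, tokens are born on route $r$ only at updates on $r$, at most one at each;
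- once its packet is surplus, a token stays on that packet until it disappears.

Fix a link $j$, and consider only the routes through $j$. Let $M_j$ be the number of packets on these routes. Over $[0,t]$, define

$$
P_j=\mathbb E\sum_{\text{births}}M_j,\qquad Q_j=\mathbb E\sum_{\text{completions}}M_j .
$$

Both are finite by Poisson domination, and $P_j\le\kappa Q_j$.

The value of $M_j$ just before a packet completes is at most its value just before that packet was served at $j$, plus the number of births in between. A birth is counted in this way only for packets then in flight, of which there are $M_j$. Services at $j$ have intensity at most $C_j$. Hence $Q_j\le C_jt\bar M_j+P_j$, and so

$$
P_j\le\frac\kappa{1-\kappa}\,C_jt\,\bar M_j. \tag{6.1}
$$

Let $Z_j$ be the number of surplus packets at link $j$. Then $C_jt\bar Z_j$ is the expected sum of $Z_j$ over the services at $j$. This sum counts ordered pairs of tokens $(z,z')$ such that $z'$ is served at $j$ while $z$ is there on a surplus packet.

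Each pair is counted at most once. Indeed, $z$ has at most one such stay at $j$, and a token served during that stay can only return behind $z$. The two tokens of a counted pair exist at the same time. Charge each pair to the birth of its younger token. The expected number of pairs involving a token born after time zero, including pairs with $z=z'$, is then at most $3P_j$.

At most $M_j(0)^2$ pairs consist of initial tokens, and $\sum_jM_j(0)^2/C_j\le Kt_0N(0)$. Alternatively, initial tokens account for at most $N(0)$ surplus packets at any time. Using (6.1) and $\sum_j\bar M_j\le K\bar N$, we obtain

$$
\bar N-\sum_r\bar n_r=\sum_j\bar Z_j\le\tfrac{10}3K\kappa\,\bar N+N(0)\min\{1,Kt_0/t\}.
$$

The lemma follows from $(1-\tfrac{10}3K\kappa)^{-1}\le1+5K\kappa\le3/2$. $\square$

*Proof of Proposition 4.3.* The optimum is $(1,1)$, since this vector is feasible and the total capacity is 2. The function $p=e^{-\kappa}+\kappa/2$ is convex in $\kappa$, equals 1 at $\kappa=0$, and is below 1 at $\kappa=1$. So $p<1$ and $\gamma>0$.

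Let $r$ be the route of host 1 through link 2. Both links are always busy. Each service therefore occurs at either link with probability $1/2$, independently. Packets are sent on $r$ only when packets of $r$ complete. So link 2 alternates forever between a nonempty block of packets of $r$ and the $w$ packets of host 2.

A *round* starts just after the last service of a block and ends with the last service of the next block. Let $Y_k$ and $B_k$ be the values of $n_r$ and $N_r$ at the start of round $k$. Then $1\le Y_k\le B_k\le w$, and the block of round $k$ has $B_k$ packets. We condition on the state at the start of the round.

Each service at link 1 multiplies the mean of $n_r-1$ by $1-\kappa/(w-1)$. While link 2 serves host 2, the number of services at link 1 is a sum of $w$ independent geometric variables on $\{0,1,\dots\}$ with mean one. This phase therefore multiplies the mean of $n_r-1$ by

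$$
\Big(1+\frac\kappa{w-1}\Big)^{-w}\le e^{-\kappa}.
$$

Just before the $i$th completion of the block, the mean of $n_r$ is thus at most $1+e^{-\kappa}(Y_k-1)+\kappa(i-1)$. Let $S_k$ be the sum of $1/n_r$ over the completions of the block. Applying Jensen's inequality to its first $Y_k$ terms, the conditional mean of $S_k$ is at least

$$
\frac{Y_k}{1+p(Y_k-1)}\ge1+\frac{1-p}{1+p}\,\mathbf 1\{Y_k\ge2\}.
$$

The last service of a block is an update with probability $\kappa$. Such an update leaves $n_r\ge2$, except with probability at most $1/(w-1)$. Hence

$$
\mathbb ES_k\ge1+\gamma\,\frac{w-2}{w-1}. \tag{6.2}
$$

In round $k$, host 1 has $B_k$ completions at link 2 and, in conditional mean, $w+B_k$ at link 1. As in Lemma 5.4, the expected change of $h(n_r)$ over the round is at least

$$
\kappa\Big(\mathbb ES_k-\frac{w+2\,\mathbb EB_k}{w-1}\Big).
$$

The chain is finite, so the averages of $B_1,B_2,\dots$ converge almost surely to a limit $B\le w$, which may be random. Since $h(n_r)$ is bounded, averaging over rounds and using (6.2) gives $2\,\mathbb EB\ge\gamma(w-2)-1$. In the long run, host 2 receives a fraction $w/(w+B)$ of the services of link 2. Therefore

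$$
\Gamma_2(\infty)=\mathbb E\,\frac w{w+B}\le1-\frac{\mathbb EB}{2w}\le1-\frac\gamma4+\frac1w.\qquad\square
$$
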